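# The Exact Asymptotic Error of Multi-Party Differentially Private Medians Without Cryptography

Claude

*Autonomous unpublished manuscript*

***Abstract*—Organizations that want the median of their joint data, but have no curator to trust, can run a differentially private mechanism inside a secure computation. The usual justification is that local perturbation is far less accurate. We ask how much accuracy the secure computation buys, as a function of the number $k$ of data holders.**

We determine the smallest worst-case rank error of any $k$-party protocol whose entire transcript is purely $\epsilon$-differentially private under addition or removal of a record, for $\epsilon\le1$. The result is exact up to a factor $1+o(1)$ as the data universe $\mathcal U$ grows, holds for every $k$, and allows any pattern of interaction. The optimal error is $W/2$, where $W$ solves $k\,I(\epsilon W/k)=\ln|\mathcal U|$ for a rate function $I$ that we compute. It agrees to first order with a trusted curator's error, $\ln|\mathcal U|/(2\epsilon)$, if and only if $k=o(\log|\mathcal U|)$. For $k\gg\log|\mathcal U|$ it is a constant times $\sqrt{k\ln|\mathcal U|}/\epsilon$, and the constant tends to $\sqrt3/2$ as $\epsilon\to0$. A polynomial-time protocol based on randomized pruning attains the bound.

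## I. Introduction

Companies that benchmark salaries, or hospitals that compare treatment costs, each hold many confidential records and want one statistic of the union. Böhler and Kerschbaum [5] give a two-party protocol for the differentially private median in this setting. It prunes the data with secure comparisons [2] and then samples the exponential mechanism [21] in a secure computation. They motivate the cryptography by the accuracy gap between the local and the central model. They also set aside randomized pruning as too inaccurate, and prune deterministically under a relaxed neighboring notion.

The gap behind this design concerns a large population with one record per person. A consortium is different: it may have two members or two thousand, and the records near the median may be divided among them in any way. How many members can it have before cryptography improves its accuracy, and how large is the improvement beyond that point?

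We answer both questions asymptotically in the size of the data universe $\mathcal U$, for pure differential privacy with $\epsilon\le1$ and worst-case rank error. The hardest inputs consist of copies of one unknown value, divided among the parties so as to reveal as little as possible. We find this division explicitly. We then show that the median of arbitrary data is no harder to compute than that value is to identify.

Our contributions are

- a formula for the optimal error without cryptography, including the leading constant, for every number $k$ of parties (Theorem 1),
- a protocol that attains it with standard neighbors, and a matching lower bound for fully interactive protocols,
- a threshold: a trusted curator, or a secure computation emulating one, gives no first-order advantage exactly when $k=o(\log|\mathcal U|)$.

The error has order $(\log|\mathcal U|+\sqrt{k\log|\mathcal U|})/\epsilon$. To our knowledge, even this order was previously known only at the two ends, for a curator and for one record per party [1]. Our lower-order terms decay slowly, and we make no performance claim for practical universe sizes.

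Section II states the problem and the result, and Section III fixes notation. Section IV develops the building blocks for the protocol in Section V. Section VI proves the lower bound, and Section VII evaluates the formula. Related work follows in Section VIII and the conclusion in Section IX.

## II. Problem Description

### A. Model

Let $\mathcal U=\{0,\dots,2^b-1\}$ and $B=\ln|\mathcal U|$. Parties $P_1,\dots,P_k$ hold bags $D_1,\dots,D_k$ over $\mathcal U$, with bag union $D$. For $0\le x\le|\mathcal U|$ let
$$G(x)=|\{d\in D:d<x\}|-|D|/2 .$$
The *rank error* of an output $x$ is $\mathrm{err}(x)=\max\{0,G(x),-G(x+1)\}$. For even $|D|$ this is the negated median utility of [5].

**Definition 1** (Plain protocol). *A plain protocol is a finite tree. At each inner node one party broadcasts a message, whose distribution depends on its data and the transcript so far. The output is a function of the transcript. The protocol is $\epsilon$-DP if adding or removing one record of one party changes the probability of each transcript by a factor of at most $e^\epsilon$.*

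Public coins are messages of $P_1$. The definition also covers point-to-point protocols that are private against unbounded coalitions of $k-1$ parties, since such a coalition sees every message. It excludes computational assumptions and honest majorities. For $k=1$ it is the central model. Privacy is required for all inputs, and accuracy for inputs with at most $n$ records, where $n\ge2$ is public.

### B. Optimal Error

Throughout, $0<\epsilon\le1$, and $Z$ is the geometric noise of [11], scaled by $\epsilon$:
$$\Pr[Z=y]=\tanh(\epsilon/2)\,e^{-|y|},\qquad y\in\epsilon\mathbb Z .$$

**Definition 2** (Critical count). *For $\mu\ge0$ let*
$$I(\mu)=\inf_u \mathrm{KL}(u+Z\,\|\,Z),$$
*where $u$ ranges over random variables in $\epsilon\mathbb N_0$ that have mean $\mu$ and are independent of $Z$. The critical count $W$ is the solution of $k\,I(\epsilon W/k)=B$. We write $M=\epsilon W$.*

Lemma 2 computes $I$, and Lemma 3 shows that $W$ is well defined.

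**Theorem 1** (Optimal error). *Fix $0<\eta<1$. The following hold as $b\to\infty$, uniformly in $k\ge1$, $\epsilon\in(0,1]$ and $n$.*

*(a) There is an $\epsilon$-DP plain protocol that, on every input with at most $n$ records, has error at most $(1+\eta)W/2$ with probability $1-o(1)$. It communicates $O((k+b)\,b\log^2n)$ integers. Given its public parameters, it uses $\mathrm{poly}(n,k,b)$ arithmetic operations and random draws.*

*(b) If $n\ge W$, every $\epsilon$-DP plain protocol has an input with at most $n$ records on which its error exceeds $(1-\eta)W/2$ with probability $1-o(1)$.*

## III. Preliminaries

We write $y_+=\max\{y,0\}$. A prefix of $\ell$ bits is a *node at level $\ell$*, and we identify it with the interval of values that start with it.

Direct summation gives $\mathbb EZ=0$, $\mathrm{Var}\,Z\le2$ and, for $|t|<1$,
$$\mathbb Ee^{tZ}=\Big(1-\frac{\sinh^2(t\epsilon/2)}{\sinh^2(\epsilon/2)}\Big)^{-1}\le\frac1{1-t^2}.\tag{1}$$
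The middle expression tends to infinity as $t\to1$, uniformly in $\epsilon\le1$. We also use the Donsker–Varadhan inequality $\mathrm{KL}(Y\|Z)\ge\mathbb E\phi(Y)-\ln\mathbb Ee^{\phi(Z)}$.

In a *noisy histogram with budget $\delta\le1$*, each party announces its counts for disjoint public classes. To each count it adds independent integer noise $z$, drawn with probability proportional to $e^{-\delta|z|}$. This is $\delta$-DP, and budgets add under adaptive composition. The sum of the $k$ announcements for a class has variance at most $2k/\delta^2$. By Chebyshev's inequality,
$$\Pr[\text{its error is at least }\rho]\le 2k/(\delta\rho)^2.\tag{2}$$
Two classes give an estimate of $G(x)$ that also satisfies (2).

To keep our protocol finite, announcements are clipped to a public range. We choose it so wide that, with at most $n$ records, any clipping has probability $o(1)$. Clipping is post-processing, and we ignore it below.

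## IV. Building Blocks

We first construct a score for noisy counts, together with the division of records against which it is optimal. The score lets the parties identify one frequent value with almost no waste of budget. We then use this to partition an interval into pieces with few records.

### A. Scoring Noisy Counts

**Definition 3** (Score). *For $0<\theta<1$ and $y\in\epsilon\mathbb Z$ let*
$$g(y)=\theta y_+-(2-\theta)(a-y_+)_+,\qquad \Lambda=\ln\mathbb Ee^{g(Z)},$$
*where $a>0$ is determined by*
$$\sum_{y\in\epsilon\mathbb Z}\big(g(y)-\theta y\big)e^y=0.\tag{3}$$

Equation (3) says $(2-\theta)\sum_y(a-y_+)_+e^y=\theta\sum_{y<0}|y|e^y$. The left side increases continuously from $0$ to $\infty$ with $a$, so $a$ is unique and continuous in $\theta$. Keeping only the terms with $y\le0$ on the left gives $(2-\theta)a\le\theta\epsilon/(e^\epsilon-1)\le\theta$. Hence
$$a\le\theta,\qquad \theta y_+-\theta\le g(y)\le\theta y_+.\tag{4}$$

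**Lemma 1** (Score moments). *For every fixed $u\in\epsilon\mathbb N_0$:*

1. *$\mathbb Eg(u+Z)\ge\theta u$, with equality if $u>a-\epsilon$. In particular, $\Lambda\ge0$.*
2. *$\mathrm{Var}\,g(u+Z)\le4\theta^2$.*
3. *$\mathbb Ee^{g(u+Z)}\le e^{\Lambda+4\theta u}$.*

*Proof:* Let $r(y)=g(y)-\theta y$. Subtracting $e^{-u}$ times (3) gives
$$\sum_y r(y)e^{-|y-u|}=\sum_{y>u}r(y)\big(e^{u-y}-e^{y-u}\big).$$
For $y>u$ we have $r(y)=-(2-\theta)(a-y)_+\le0$. Thus the sum is nonnegative, and it vanishes if $u+\epsilon>a$. This proves item 1, where $\Lambda\ge0$ follows from Jensen's inequality.

By (4), the standard deviation of $g(u+Z)$ is at most $\theta\sqrt2+\theta/2\le2\theta$, which is item 2.

For item 3, note that $g(y+\epsilon)\le g(y)+\theta\epsilon+d(y)$, where $d(y)\ge0$ is the decrease of $(2-\theta)(a-y_+)_+$ from $y$ to $y+\epsilon$. We have $\sum_yd(y)\le\theta$. Moreover, $d(y)=0$ unless $0\le y<a$, and there $g(y)\le1$. Let $\Phi(u)=\mathbb Ee^{g(u+Z)}$, which is at least 1 by item 1. Since $e^d\le1+2d$ and no atom of $Z$ exceeds $\epsilon/2$,
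$$\Phi(u+\epsilon)\le e^{\theta\epsilon}\big(\Phi(u)+3\theta\epsilon\big)\le e^{4\theta\epsilon}\Phi(u).$$
Induction from $\Phi(0)=e^\Lambda$ completes the proof. ■

### B. The Least Favorable Division

Let $f=e^{g-\Lambda}$. Let $Y$ have the law $p(y)=f(y)\Pr[Z=y]$, and let $\mu(\theta)=\mathbb EY$.

**Lemma 2** (Rate function). *There is a law $\nu$ on $\epsilon\mathbb N_0$ such that $Y$ is distributed as $u+Z$, with $u\sim\nu$ independent of $Z$. For all $\mu\ge0$,*
$$I(\mu)\ge\theta\mu-\Lambda,$$
*and equality holds at $\mu=\mu(\theta)$, where both sides equal $\mathbb Eg(Y)-\Lambda$. Every $\mu>0$ is $\mu(\theta)$ for some $\theta$.*

*Proof:* Define
$$\nu(y)=\frac{2\cosh(\epsilon)\,p(y)-p(y+\epsilon)-p(y-\epsilon)}{2\cosh(\epsilon)-2}.$$
This difference operator preserves total mass, commutes with convolution, and maps the law of $Z$ to the point mass at 0. Hence $\nu$ has mass 1, and its convolution with the law of $Z$ is $p$.

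The increments $\ln p(y+\epsilon)-\ln p(y)$ are nonincreasing in $y$, lie in $[-\epsilon,\epsilon]$, and equal $\epsilon$ when $y+\epsilon\le a$. If $d_-\ge d_+$ are the increments to the left and right of $y$, then
$$\frac{p(y+\epsilon)+p(y-\epsilon)}{p(y)}=e^{d_+}+e^{-d_-}\le2\cosh d_+\le2\cosh\epsilon,$$
with equality throughout when $y+\epsilon\le a$. So $\nu$ is nonnegative and is supported on lattice points $u>a-\epsilon$, all of which are nonnegative.

By Lemma 1, $\mathrm{KL}(Y\|Z)=\mathbb Eg(Y)-\Lambda=\theta\mu(\theta)-\Lambda$. For any $u$ with mean $\mu$, Lemma 1 and Donsker–Varadhan with $\phi=g$ give $\mathrm{KL}(u+Z\|Z)\ge\theta\mu-\Lambda$.

Finally, $\mu(\theta)$ is continuous and tends to 0 as $\theta\to0$. It tends to infinity as $\theta\to1$, since (4) gives
$$\mu(\theta)\ge\Lambda\ge\ln\mathbb Ee^{\theta Z}-1.\tag{5}$$
■

**Lemma 3** (Growth). *The function $I$ is convex and strictly increasing, $I(0)=0$ and $I(\mu)\le\mu$. Uniformly in $\epsilon$, $I(\mu)/\mu\to1$ as $\mu\to\infty$. If $\mu=\mu(\theta)\le\mu_0$, then*
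$$I(\mu)=\Theta(\mu^2),\qquad\theta=O(\mu),\qquad\theta\le\theta_0<1,$$
*with constants that depend only on $\mu_0$.*

*Proof:* Convexity follows by mixing laws of $u$. Lemma 2 gives $I(\mu)\le\theta\mu\le\mu$. Donsker–Varadhan with $\phi(y)=ty$ and (1) give $I(\mu)\ge t\mu+\ln(1-t^2)$. Taking $t$ near 1 proves the limit. Taking $t=\mu/(4+4\mu_0)$ proves $I(\mu)=\Omega(\mu^2)$, and with it strict monotonicity.

If $u$ is $\epsilon$ times a Poisson variable with mean $\mu/\epsilon$, the likelihood ratio of $u+Z$ to $Z$ lies between $\mathbb Ee^{-u}\ge e^{-\mu}$ and $\mathbb Ee^u\le e^{2\mu}$. Bounding KL by the $\chi^2$-divergence gives $I(\mu)\le(e^{2\mu}-1)^2$. Hence $\theta\mu\le2\theta\mu-\Lambda\le I(2\mu)=O(\mu^2)$. The bound $\theta_0$ follows from (1) and (5). ■

Consequently $M\ge B$, and $M/B\to1$ as $k/B\to0$. If $k\ge\kappa B$ for a constant $\kappa>0$, then $M/k$ is bounded. Choosing $\theta$ with $\mu(\theta)=M/k$, we obtain
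$$M=\Theta(\sqrt{kB})=O(k),\qquad\theta M=B+k\Lambda\ge B.\tag{6}$$

For the rest of this section we assume $k\ge\kappa B$ and use this $\theta$. Hidden constants depend only on $\kappa$ and on the constants $\eta,C$ below. All $o(1)$ terms are uniform in $k$ and $\epsilon$.

### C. Identifying a Frequent Value

A noisy histogram over all of $\mathcal U$ would identify a frequent value, but it is too long. We instead encode values and let each party report on only a few code positions. Parties with many records must spread them over several positions.

Fix $\eta\in(0,1]$ and $C\ge1$. Let $\gamma=\eta/30$ and $s=\lceil\log_2b\rceil$, and let $K$ be a large constant. We use a Reed–Solomon code over $\mathbb F_{2^s}$ with dimension $\lceil b/s\rceil$ and length $N=\lceil(1+\gamma)\lceil b/s\rceil\rceil$. For large $b$ we have $N\le2^s$ and $Ns\le(1+2\gamma)b$, and the code corrects $\gamma N/5$ errors in polynomial time.

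> **Algorithm 1** DECODE identifies a dominant string.
>
> **Input:** A bag of $c_i$ strings of $b$ bits from each $P_i$. **Output:** A string.
>
> 1. $P_i$ adds noise with budget $\gamma\epsilon$ to $c_i$, obtaining $\hat c_i$. It announces its number of *slots*, $m_i=1+\lfloor\epsilon(\hat c_i)_+/K\rfloor$. If $\sum_im_i>2k$, return 0.
> 2. Each slot gets an independent, uniform, public position in $\{1,\dots,N\}$.
> 3. Independently for each string, $P_i$ discards it with probability $8\gamma$, and otherwise puts it in a uniformly random slot of its own. The string counts for the symbol that its codeword has at the slot's position.
> 4. For each slot, $P_i$ announces a noisy histogram of the $2^s$ symbols with budget $\epsilon$.
> 5. The score of a symbol at a position is the sum of $g(\epsilon\cdot\text{announced count})$ over the slots at that position. Choose a symbol of highest score at each position, and return the decoding of this word.

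**Lemma 4** (Decoding). *DECODE is $(1-3\gamma)\epsilon$-DP. Suppose that there are at most $CW$ strings, of which at least $(1+\eta)W$ equal $z$ and at most $\gamma W$ differ from $z$. Then it returns $z$ with probability $1-o(1)$.*

*Proof:* Step 1 costs $\gamma\epsilon$. In steps 3 and 4, an added string changes one count by 1 with probability $1-8\gamma$, and otherwise changes nothing. It therefore multiplies probabilities by a factor between
$$8\gamma+(1-8\gamma)e^{-\epsilon}\ge e^{-(1-8\gamma)\epsilon}\quad\text{and}\quad8\gamma+(1-8\gamma)e^\epsilon\le e^{(1-4\gamma)\epsilon}.$$
This proves privacy.

*Slots.* The variables $\xi_i=\epsilon(\hat c_i-c_i)$ have variance at most $2/\gamma^2$ and bounded fourth moments. So $\sum_i\xi_i^2\le4k/\gamma^2$ with probability $1-O(1/k)$. Fix such an outcome. By (6), for large enough $K$,
$$\sum_im_i\le k+\frac{CM+2k/\gamma}K\le(1+\gamma)k.$$
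Since $\epsilon c_i\le Km_i+|\xi_i|$, we also have $\sum_i(\epsilon c_i)^2/m_i=O(k)$.

*Loads.* Fix a position, and let $S$ be its number of slots. Let $X$ be $\epsilon$ times the number of copies of $z$ placed in these slots, and define $X'$ likewise for the other strings. Then
$$\mathbb ES\le\frac{(1+\gamma)k}N,\qquad\mathbb EX\ge\frac{(1+\eta-16\gamma)M}N,\qquad\mathbb EX'\le\frac{\gamma M}N.$$
Strings of different parties land at this position independently. For two strings of $P_i$, the indicators of landing there have covariance at most $1/(m_iN)$. Hence $X$ and $X'$ have variance at most $\sum_i(\epsilon^2c_i+\epsilon^2c_i^2/m_i)/N=O(k/N)$. The variance of $S$ is also $O(k/N)$. Both $k$ and $M$ are $\Omega(\sqrt{kB})$. So, except with probability $O(N/B)=O(1/s)$,
$$S\le\frac{(1+2\gamma)k}N,\qquad X\ge\frac{(1+\eta-17\gamma)M}N,\qquad X'\le\frac{2\gamma M}N.$$
Fix such a placement.

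*Scores.* By Lemma 1, the score of the correct symbol has mean at least $\theta X$ and variance at most $4\theta^2S$. Except with probability $O(1/s)$, it is therefore at least
$$T=(1+\eta-18\gamma)\theta M/N.$$
Only strings other than $z$ count for a wrong symbol. By item 3 of Lemma 1 and Markov's inequality, its score reaches $T$ with probability at most $\exp(S\Lambda+4\theta X'-T)$. There are fewer than $2^s\le e^{(1+2\gamma)B/N}$ wrong symbols. Using $B+k\Lambda=\theta M$, the union bound is
$$\exp\big((28\gamma-\eta)\theta M/N\big)\le\exp(-2\gamma B/N)=o(1).$$

Thus the expected fraction of wrong positions is $o(1)$. By Markov's inequality, it is within the decoding radius with probability $1-o(1)$. ■

### D. Partitioning an Interval

We want to find every node that holds more than about $W$ records. Running DECODE at each level would divide the budget by $b$. Instead, we use hashing to find the relevant levels cheaply, without learning the nodes. Each record then takes part in only one run of DECODE.

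Fix $\eta\in(0,1]$ and an integer $C\ge1$. Set
$$\gamma=\eta/120,\quad\zeta=\gamma/C,\quad\tau=(1+\eta/2)W,\quad H=\lceil\sqrt b\rceil,\quad q=C(\lceil\log_2(b+1)\rceil+1).$$
To *test level $\ell$*, the parties draw a fresh public universal hash function from $\ell$-bit prefixes to $H$ buckets. They compute a noisy histogram of the active records by bucket, with budget $\gamma\epsilon/q$. The level is *heavy* if some summed count is at least $\tau$, and *light* otherwise. Level $b+1$ is light by convention.

> **Algorithm 2** PARTITION splits an interval into pieces with few records.
>
> **Input:** Public endpoints $L\le R$. **Output:** A set of points in $[L,R]$.
>
> 1. Activate the records strictly between $L$ and $R$.
> 2. Repeat at most $C$ times. Test level 0, and leave the loop if it is light. Otherwise, find by binary search a heavy level $\ell$ such that $\ell+1$ is light. The active records in the bucket with the largest noisy count at level $\ell$ form a *group*. Deactivate them.
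> 3. For each group, run DECODE with parameters $\eta/4$ and $C$ on its $\ell$-bit prefixes, padded with zeros. *Mark* the returned node at level $\ell$ and all its ancestors.
> 4. The *cells* are the marked nodes at level $b$ and the maximal unmarked nodes. Return $L$, $R$, and all first and last elements of cells that lie in $[L,R]$.

**Lemma 5** (Partition). *PARTITION is $(1-2\gamma)\epsilon$-DP and returns $O(b)$ points. Suppose that at most $CW$ records lie strictly between $L$ and $R$. Then, with probability $1-o(1)$, at most $(1+\eta)W$ records lie strictly between any two consecutive returned points.*

*Proof:* There are at most $q$ tests, with total budget $\gamma\epsilon$. Given the transcript, a record's value determines whether it is active and which group, if any, it joins. The groups are disjoint, so all runs of DECODE together cost $(1-3\gamma)\epsilon$. At most $C(b+1)$ nodes are marked, so there are $O(b)$ cells.

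By (2) and (6), all summed counts in all tests have error below $\zeta W$, except with probability $O(q^3H/B)=o(1)$. Also, in every test, at most $\zeta W^2$ ordered pairs of active records with different prefixes share a bucket, except with probability $qC^2/(\zeta H)=o(1)$. Assume both events.

A bucket with at least $W$ records then has at most $\zeta W$ records outside its most frequent prefix. Each group has at least $\tau-\zeta W>W$ records. So at least $\tau-2\zeta W\ge(1+\eta/4)W$ of them lie in one node, and at most $\zeta W\le\gamma W$ lie elsewhere. By Lemma 4, these nodes are all marked with probability $1-o(1)$.

Suppose that an unmarked node $v$ initially has more than $(1+\eta)W$ active records. While it has at least $\tau+\zeta W$, every level up to that of $v$ tests heavy. The loop then continues and chooses a level at least as deep as that of $v$. The node marked for this group is disjoint from $v$, since otherwise $v$ would be marked. So $v$ loses at most $\zeta W$ records in the iteration. As $(1+\eta)W-C\zeta W\ge\tau+\zeta W$, all $C$ iterations take place. Together they deactivate more than $CW$ records, a contradiction.

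The cells partition $\mathcal U$. The values strictly between two consecutive returned points lie in a single cell with more than one element, and such a cell is unmarked. ■

## V. Median Computation Without Cryptography

### A. Protocol Description

Fix $\eta\in(0,1)$. If $k<\kappa B$, party $P_1$ simulates empty parties until there are $\lceil\kappa B\rceil$ in total. By Lemma 3, a small enough constant $\kappa$ increases $W$ by a factor of at most $1+\eta$. We may therefore assume $k\ge\kappa B$.

Let $\alpha_1,\alpha_2$ be constants such that $\alpha_1\sqrt{kB}\le M\le\alpha_2\sqrt{kB}$ for every privacy parameter in $(0,1]$. Set
$$\gamma=\eta/120,\qquad A=\lceil3/\gamma\rceil,\qquad\epsilon_j=\frac{\epsilon}{A4^j},\qquad\tau_j=\frac{2\alpha_2\sqrt{kB}}{\epsilon_j}.$$
Let $J\ge1$ be minimal with $12\tau_J\ge n$.

An interval $[L,R]$ is a *bracket* if $G(L)\le0\le G(R+1)$. Its *size* is the number of records strictly between $L$ and $R$. We start with the bracket $\mathcal U$.

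Given a set $\mathcal X\subseteq[L,R]$ containing $L$ and $R$, SEARCH$(t)$ performs binary search on $\mathcal X\cup\{R+1\}$. It treats $L$ as low and $R+1$ as high. Any other point is low if a noisy estimate of $G$ there is at most $t$. It returns consecutive points $x<x'$, with $x$ low and $x'$ high. The protocol has three steps.

**(I): Randomized Pruning.** For $j=J,\dots,1$, run PARTITION $j$ times independently on $[L,R]$, with privacy parameter $\epsilon_j$ and constants $1$ and $\lceil24\alpha_2/\alpha_1\rceil$ in place of $\eta$ and $C$. Let $\mathcal X$ be the union of the outputs. The new $L$ is the low point returned by SEARCH$(-\tau_j/4)$. The new $R$ comes from the same search on $\mathcal X$ with the order of $\mathcal U$ reversed. The estimates of both searches share the budget $2^j\epsilon_j$ equally. If $L>R$, stop and output 0.

**(II): Final Partition.** Run PARTITION with $\epsilon$, $\eta$ and $C=\lceil24A\alpha_2/\alpha_1\rceil$ to obtain $\mathcal X$.

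**(III): Median Selection.** Let SEARCH$(0)$ return $x<x'$. If $x'=R+1$, output $x$. Otherwise estimate $-G(x+1)$ and $G(x')$. Output $x$ if the first estimate is smaller, and $x'$ if not. All estimates in this step share the budget $\gamma\epsilon$ equally.

### B. Complexity Analysis

Since $J=O(\log n)$, there are $O(\log^2n)$ runs of PARTITION. Each communicates $O(kb)$ integers, and the searches add $O(kb\log^2n)$ in total. Including the simulated parties, this gives the communication bound of Theorem 1(a). The local operations are hashing, counting, scoring, and Reed–Solomon encoding and decoding, all of which take polynomial time.

### C. Privacy and Accuracy

*Proof of Theorem 1(a):* The three steps cost $\sum_j(j+2^j)\epsilon_j\le\gamma\epsilon$, then $(1-2\gamma)\epsilon$, then $\gamma\epsilon$. So the protocol is $\epsilon$-DP.

We claim that iteration $j$ of step (I) turns a bracket of size at most $12\tau_j$ into one of size at most $3\tau_j=12\tau_{j-1}$. The critical count $W_j$ for $\epsilon_j$ satisfies $2W_j\le\tau_j$ and $12\tau_j\le(24\alpha_2/\alpha_1)W_j$. So Lemma 5 applies, with a failure bound $\pi=o(1)$ that does not depend on $j$. Except with probability $\pi^j$, consecutive points $x<x'$ of $\mathcal X\cup\{R+1\}$ satisfy
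$$G(x')-G(x+1)\le\tau_j.$$
By (2), all $O(\log(jb))$ estimates have error below $\tau_j/4$, except with probability $O(\log^3(jb)/(4^jB))$. Both failure bounds sum to $o(1)$ over $j$.

On these events, the new left endpoint $x$ has $G(x)\le0$, strictly unless it is the old endpoint. Its successor has $G(x')\ge-\tau_j/2$, so $G(x+1)\ge-3\tau_j/2$. Symmetrically, the new right endpoint $y$ has $G(y)\le3\tau_j/2$ and $G(y+1)\ge0$, the latter strictly unless it is the old endpoint. Monotonicity of $G$ gives $x\le y$. Thus $[x,y]$ is a bracket of size at most $3\tau_j$, as claimed.

Step (II) therefore receives a bracket of size at most $3\tau_1\le CW$, and Lemma 5 applies. In step (III), all $O(\log b)$ estimates have error below $\eta W$ with probability $1-o(1)$. Then
$$G(x)\le\eta W,\qquad G(x')\ge-\eta W,\qquad G(x')-G(x+1)\le(1+\eta)W.$$
If $x'=R+1$, then $x=R$ and $\mathrm{err}(x)\le\eta W$. Otherwise,
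$$\mathrm{err}(x)\le\max\{\eta W,-G(x+1)\},\qquad\mathrm{err}(x')\le\max\{\eta W,G(x')\}.$$
The two estimated quantities sum to at most $(1+\eta)W$, and the chosen one exceeds the other by at most $2\eta W$. So the error is at most $(1+3\eta)W/2$. Accounting for the simulated parties and replacing $\eta$ by $\eta/7$ proves the theorem. ■

## VI. Lower Bound

We give each party a random number of copies of one value, according to the law $\nu$ of Lemma 2. First we show that no private mechanism reveals more about these copies than a noisy count. Then we show that interaction does not help.

**Lemma 6** (One party). *Let $Q_0,Q_1,\dots$ be distributions on a finite set with $e^{-\epsilon}Q_c\le Q_{c+1}\le e^\epsilon Q_c$. Let $Q=\mathbb EQ_{u/\epsilon}$ for $u\sim\nu$. Then for $\alpha>1$,*
$$\mathbb E_{Q_0}(Q/Q_0)^\alpha\le\mathbb Ef(Z)^\alpha.$$

*Proof:* Fix an event $S$. Choose a nondecreasing $T:\epsilon\mathbb Z\to[0,1]$, fractional at no more than one point, with $\mathbb ET(Z)=Q_0(S)$. Let $t_c=\mathbb ET(\epsilon c+Z)$.

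Either $T$ vanishes on $y\le\epsilon c$, and then $t_{c+1}=e^\epsilon t_c$. Or $T=1$ on $y>\epsilon c$, and then $t_{c+1}=1-e^{-\epsilon}(1-t_c)$. The hypothesis gives
$$Q_{c+1}(S)\le\min\{e^\epsilon Q_c(S),\,1-e^{-\epsilon}(1-Q_c(S))\},$$
so $Q_c(S)\le t_c$ by induction. Averaging over $u$ yields $Q(S)\le\mathbb E[T(Z)f(Z)]$. For $t\ge0$ and $S=\{Q>tQ_0\}$, we obtain
$$\mathbb E_{Q_0}(Q/Q_0-t)_+=Q(S)-tQ_0(S)\le\mathbb E(f(Z)-t)_+.$$
Integrating against $\alpha(\alpha-1)t^{\alpha-2}\,dt$ proves the claim. ■

The next lemma is a form of Lyu's concurrent composition theorem for Rényi divergence [19]. We include a proof for our setting.

**Lemma 7** (Interaction). *Consider an $\epsilon$-DP plain protocol. Let $\Pi_\emptyset$ be the law of its transcript on empty inputs. Let $\Pi_x$ be the law when each $P_i$ holds $u_i/\epsilon$ copies of $x$, with $u_i\sim\nu$ independent. Then for $\alpha>1$,*
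$$\mathbb E_{\Pi_\emptyset}(\Pi_x/\Pi_\emptyset)^\alpha\le\big(\mathbb Ef(Z)^\alpha\big)^k.$$

*Proof:* By privacy, the same transcripts have positive probability on all inputs. Delete the others from the tree. Let $\pi_i(t,c)$ be the product of the probabilities of $P_i$'s messages along transcript $t$ when it holds $c$ copies of $x$. The probability of $t$ is $\prod_i\pi_i(t,c_i)$. Hence privacy gives $e^{-\epsilon}\le\pi_i(t,c+1)/\pi_i(t,c)\le e^\epsilon$, and
$$\frac{\Pi_x(t)}{\Pi_\emptyset(t)}=\prod_ir_i(t),\qquad r_i(t)=\frac{\mathbb E\pi_i(t,u_i/\epsilon)}{\pi_i(t,0)}.$$

Define $V_i=r_i^\alpha$ at the leaves. Where $P_i$ speaks, let $V_i$ be the average over the children, under its message distribution on empty input. At other inner nodes, let $V_i$ be the maximum over the children. Backward induction gives
$$\mathbb E_{\Pi_\emptyset}\prod_ir_i^\alpha\le\prod_iV_i(\text{root}).$$
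Now let the other parties always send a message that attains the maximum for $V_i$. The numbers $\pi_i(t,c)$, restricted to transcripts consistent with this strategy, form distributions $Q_c$ as in Lemma 6. Thus $V_i(\text{root})=\mathbb E_{Q_0}(Q/Q_0)^\alpha\le\mathbb Ef(Z)^\alpha$. ■

*Proof of Theorem 1(b):* If $D$ consists of $c$ copies of $x$, every other output has error $c/2$. We draw $x$ uniformly from $\mathcal U$ and give a distribution on such inputs with two properties: $(1-\eta)W<c\le W$ with probability $1-o(1)$, and the output is $x$ with probability $o(1)$. Averaging then gives the required input. Choose a constant $\kappa$ such that $M\le(1+\eta/2)B$ whenever $k<\kappa B$.

*Case $k<\kappa B$.* Give $c=\lfloor(1-\eta)W\rfloor+1$ copies to $P_1$. On empty inputs the output is $x$ with probability $e^{-B}$. By group privacy, the success probability is at most $e^{\epsilon c-B}\le e^{1-\eta B/2}=o(1)$.

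*Case $k\ge\kappa B$.* Choose $\theta$ with $\mu(\theta)=(1-\eta/2)M/k$, and use the inputs of Lemma 7. Lemma 3 and (6) give
$$k\,I(\mu(\theta))\le(1-\eta/2)B,\qquad k\theta^2=O(B),\qquad\theta\le\theta_0<1.$$
Since $p(y)\le e^{\theta_0|y|}\Pr[Z=y]$, the variable $Y$ has uniformly exponential tails. In particular, $\mathrm{Var}\,u_i\le\mathrm{Var}\,Y=O(1)$. So $\epsilon c=\sum_iu_i$ has mean $(1-\eta/2)M$ and variance $O(k)=O(M^2/B)$. Chebyshev's inequality gives the first property.

By (4), $|g(Y)|\le\theta(1+|Y|)$. For small $\lambda>0$, Taylor's theorem and Lemma 2 therefore give
$$\ln\mathbb Ef(Z)^{1+\lambda}=\ln\mathbb Ee^{\lambda(g(Y)-\Lambda)}\le\lambda I(\mu(\theta))+O(\lambda^2\theta^2).$$
Fix a constant $\lambda$ so small that $k$ times the right side is at most $\lambda(1-\eta/4)B$. Hölder's inequality, applied jointly over $x$ and the transcript, and Lemma 7 give
$$\Pr[\text{output}=x]=\mathbb E_x\mathbb E_{\Pi_\emptyset}\Big[\frac{\Pi_x}{\Pi_\emptyset}\mathbf 1_{\text{output}=x}\Big]\le\Big(e^{\lambda(1-\eta/4)B}\,e^{-\lambda B}\Big)^{1/(1+\lambda)}=o(1).$$
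■

## VII. Evaluation of the Optimal Error

**Corollary 1** (Three regimes). *Uniformly in $k$ and $\epsilon\le1$, $W=\Theta((B+\sqrt{kB})/\epsilon)$. Moreover:*

1. *As $b\to\infty$, $W/2\sim B/(2\epsilon)$ if and only if $k=o(B)$. The case $k=1$ shows that this is the optimal error of a curator.*
2. *If $k/B=\kappa$ is fixed and $\epsilon\to0$, then $\epsilon W/B\to\kappa\big(\frac\theta{1-\theta}-\ln(1-\frac\theta2)\big)$, where $\theta\in(0,1)$ solves*
$$\frac{\theta^2}{1-\theta}+\ln\frac{1-\theta}{(1-\theta/2)^2}=\frac1\kappa.$$
3. *If $\epsilon$ is fixed and $k/B\to\infty$, then*
$$\frac W2\sim\sqrt{\frac{e^\epsilon(e^\epsilon+2)}{2(e^\epsilon+1)(e^\epsilon-1)^2}\,kB}.$$
*As $\epsilon\to0$, the coefficient of $\sqrt{kB}$ is asymptotic to $\sqrt3/(2\epsilon)$.*

*Proof:* The order of $W$ and the "if" part of item 1 follow from Lemma 3. If $k\ge\kappa B$, then (6) gives $M\ge B/\theta_0$, which proves "only if".

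For item 2, fix $\theta$ and let $\epsilon\to0$, so that the sums defining $a$, $\Lambda$ and $\mu(\theta)$ become integrals. Equation (3) becomes $(2-\theta)(e^a-1)=\theta$, so $a\to-\ln(1-\theta/2)$. Integration then gives
$$\Lambda\to(2-\theta)\ln(1-\theta/2)-\ln(1-\theta),\qquad\mu(\theta)\to\frac\theta{1-\theta}-\ln(1-\theta/2).$$
Hence $I=\theta\mu-\Lambda$ tends to the left side of the stated equation. Both limits of $\mu$ and $I$ are continuous and strictly increasing in $\theta$. Since $I$ is increasing for every $\epsilon$, the solutions of $I(\mu)=1/\kappa$ converge as claimed.

For item 3, we have $\theta\to0$, so eventually $a<\epsilon$. Then (3) gives $g=\theta h$, where $h(y)=y$ for $y>0$ and $h(y)=-\epsilon/(e^\epsilon-1)$ otherwise. The variable $h(Z)$ has mean 0 and variance
$$\sigma^2=\frac{\epsilon^2e^\epsilon(e^\epsilon+2)}{(e^\epsilon+1)(e^\epsilon-1)^2}.$$
Thus $\Lambda\sim\sigma^2\theta^2/2$ and $\mu(\theta)=\mathbb Eh(Y)\sim\sigma^2\theta$. It follows that $I(\mu)\sim\mu^2/(2\sigma^2)$ and $M\sim\sigma\sqrt{2kB}$. ■

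Table I evaluates item 2 numerically. It shows the factor by which a curator, or a secure computation emulating one, can reduce the error.

TABLE I. OPTIMAL ERROR WITHOUT CRYPTOGRAPHY, RELATIVE TO THE BEST CURATOR, IN THE LIMIT OF LARGE UNIVERSES AND SMALL $\epsilon$.

| $k/B$ | 0.01 | 0.1 | 0.63 | 1 | 10 | 100 |
|---|---|---|---|---|---|---|
| Ratio | 1.05 | 1.29 | 2.00 | 2.34 | 6.01 | 17.8 |

For comparison, consider the exponential mechanism used in [5], on about $2(1-\eta)B/\epsilon$ copies of $x$. It gives $x$ weight 1 and all other outputs total weight about $e^{\eta B}$. Its worst-case error is therefore at least $(1-o(1))B/\epsilon$, twice that of the best curator. In the limit of Table I, up to $0.62\ln|\mathcal U|$ parties without cryptography have smaller worst-case error than this mechanism.

## VIII. Related Work

*Secure Computation and DP:* Böhler and Kerschbaum treat two parties in [5] and many parties in [6]. Keller et al. [18] compute several quantiles with two non-colluding servers. These works use cryptography to approach central accuracy. Our result quantifies what it gains for one median. McGregor et al. [20] initiated lower bounds for two-party differential privacy without computational assumptions. Kairouz et al. [15] showed that randomized response is optimal among interactive protocols when each party holds one bit.

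*Differentially Private Median:* The central order $\Theta(\log|\mathcal U|/\epsilon)$ follows from the exponential mechanism [21] and a packing argument [13], which is also the first case of our lower bound. The closest result is by Aamand et al. [1]. They obtain the order $\Theta(\sqrt{k\log|\mathcal U|}/\epsilon)$ when each party holds exactly one record and speaks once. Their upper bound uses noisy binary search [16]. With many records per party, that search with an evenly divided budget gives $O(\sqrt k\log|\mathcal U|/\epsilon)$. We improve this by a factor of order $\min\{\sqrt k,\sqrt{\log|\mathcal U|}\}$ and determine the leading constant. Cai et al. [8] study rates between the central and local models for regression on sampled data, whereas our data and its division are arbitrary.

*Techniques:* Heavy hitters in the local model were studied by Hsu et al. [14], and Bassily and Smith [4] recover them with error-correcting codes. Step 3 of DECODE uses amplification by subsampling [17]. Private partitions are due to Dwork et al. [10]. Privately choosing a prefix length appears in Bun et al. [7], and Haghifam et al. [12] search over prefix lengths in a two-party protocol without revealing the prefix. Lemma 6 is in the spirit of the universal optimality of geometric noise [11] and of group privacy for trade-off functions [9]. The final step of our lower bound follows Arimoto's strong converse [3]. We believe that the least favorable division, its matching score, and the resulting formula are new.

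## IX. Conclusion

We determined the asymptotically optimal worst-case rank error of the median for any number of parties that use no cryptography, under pure differential privacy with $\epsilon\le1$. With $o(\log|\mathcal U|)$ parties, randomized pruning matches the best curator to first order. With more parties, the loss is governed by an explicit rate function that no interactive protocol can improve. Sharp bounds for small universes and for approximate differential privacy remain open.
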